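\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,array}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\Seg}{\mathcal{I}_m}

\begin{document}
\title{Regulating a Congested Operators Market with an Unused Neutral
Operator: A Learning Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study operators that sell substitutable congestible services and
compete in prices. The regulator's only instrument is the utility
offered by a non-congestible public alternative, the neutral operator.
Each operator has its own valuation, which is differentiable,
decreasing, and concave in the logarithm of the load. This covers
logarithmic valuations and differentiable convex latencies. We assume
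that users settle between price changes, that a competitive equilibrium
serving every market segment exists, and that its prices are admissible.
We first show that one utility level per segment makes the price game
dominance solvable, with the welfare-optimal allocation as its outcome
and nobody at the neutral operator. We then show how to find this level
without knowing the valuations. One parameter-free rule, which sees a
single bit per segment and epoch, brings every such market arbitrarily
close to the optimum in all but a vanishing fraction of epochs, provided
that the operators have swap regret $O(T^\beta)$ with $\beta<1$. A second
rule also resists collusion. It observes prices and loads exactly, and it
needs a Lipschitz bound on demand and a starting level at which all
operators are active and there is no excess supply. Under this rule no
operator ever earns more than its competitive revenue, and sublinear swap
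regret again yields the optimum. Such learning is therefore an
equilibrium for long-run average revenue, and no coalition gains by
leaving it.
\end{abstract}

\section{Introduction}

Suppose that a town is served by a few commercial wireless operators and
also runs a free network of its own. The town cannot dictate prices, and
it does not know how fast each commercial network degrades under load. It
can only adjust the quality of its free service. If this quality is poor,
the companies keep their market power and the users may be badly
distributed among them. If it is generous, the town carries traffic that
the companies should have carried. Is there a setting that avoids both
losses, and can the town find it?

Korcak, Iosifidis, Alpcan and Koutsopoulos \cite{korcak} call the free
network the \emph{neutral operator} and propose its utility as an
instrument of regulation. They compute its effect for identical operators
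with logarithmic valuations and a regulator who knows the market. Their
convergence argument uses a potential function built on the logarithm.
With other congestion functions the price game may not even have a pure
equilibrium \cite{acemoglu}.

In this paper we answer both questions for unequal operators whose
valuations are concave in the logarithm of the load. Demand may be
elastic, and users may have different tastes for different segments of
the market. As in \cite{korcak}, the neutral operator is non-congestible
and the users settle between price changes. We show that there is a
\emph{competitive level} of its utility at which the market is exactly
efficient and the neutral operator is empty.

Finding this level is harder than describing it. An empty neutral
operator does not certify efficiency, because it can also be empty when
its utility is too low. A crowded one may only mean that the operators
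have not yet learned to cut their prices. Patient operators may also
overprice on purpose, in order to make the regulator lower the level. We
give two rules. The first sees only whether the neutral operator is nearly
empty, and it works when the operators' swap regret grows like a power of
time smaller than one. The second uses prices, loads and some prior
bounds, and it leaves nothing to gain by manipulation.

\subsection{Related Work and Contribution}

Acemoglu and Ozdaglar \cite{acemoglu} bound the inefficiency of pure price
equilibria in congested markets. The loss can be unbounded when capacities
are chosen as well \cite{schedel}. The closest results on removing such
losses use price caps. Harks, Schr\"oder and Vermeulen \cite{harks} show
that the best uniform cap that admits a pure equilibrium can have
arbitrarily high congestion cost relative to the optimum. Correa et al.\
\cite{correa} obtain the optimum as the unique equilibrium by giving each
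operator its own cap, computed from the latency functions. Their result
covers networks with links in series, which ours does not. For
substitutes, our instrument treats all operators of a segment alike, and
it needs neither the latency functions nor equilibrium play.

Two old ideas lie behind our static result. Knight \cite{knight} observed
that the owner of a congestible road charges the optimal toll when the
alternative road is non-congestible. Harris and Wiens \cite{harris} showed
that a public firm induces competitive output by committing to cover any
shortfall. A public option for Internet access is studied in \cite{ma}. In
our game an unused public option does not stop operators from undercutting
each other, so price wars must be excluded by a separate argument. We use
monotone bounds in the style of \cite{milgrom}, and the largest-gap
argument for gross substitutes \cite{arrow}.

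Regulation with unknown costs generally leaves information rents
\cite{baron}, and adaptive schemes such as \cite{vogelsang} can be
manipulated \cite{sappington}. In \cite{bhaskar} an authority learns tolls
for unknown latencies, but it sets them itself and is given the target
flow. In \cite{zhang} learners are steered by payments. Hartline, Long and
Zhang \cite{hartline} propose to audit pricing algorithms for swap regret.
This enforces a correlated equilibrium, which need not be efficient.
Moreover, a patient rival can lead a no-regret seller to high prices
\cite{threats}. Our first rule is a quantile recursion of Robbins--Monro
type \cite{robbins}, applied here to data that the operators control.

Under Assumptions 1--3 below, we prove the following.
\textbf{(i)} At the competitive level the price game is dominance solvable
and efficient, under any ownership of the operators
(Theorem~\ref{thm:static}).
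\textbf{(ii)} A single one-bit rule leads every market to its optimum if
swap regret is $O(T^\beta)$ for some $\beta<1$ (Theorem~\ref{thm:bit}).
\textbf{(iii)} Given exact prices and loads, a Lipschitz bound on demand
and a suitable starting level, a second rule makes such learning both
efficient and immune to coalitions (Theorem~\ref{thm:safe}).
\textbf{(iv)} External regret does not suffice in (ii), and observing
prices is necessary in (iii) (Proposition~\ref{prop:limits}).

Section~\ref{sec:model} gives the model and Section~\ref{sec:users}
describes the response of the users. Section~\ref{sec:game} solves the
price game, Section~\ref{sec:reg} presents the two rules, and
Section~\ref{sec:concl} concludes. The longer proofs are in the
Appendices.

\section{System Model}\label{sec:model}

There is a unit mass of users and a finite set of operators, divided into
segments $\mathcal{I}_1,\ldots,\mathcal{I}_M$. A segment can be a
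technology or a coverage area. The models of \cite{korcak,acemoglu} have
$M=1$. When $i$ and $m$ appear in the same formula, $m$ is the segment of
operator $i$. Vectors are compared componentwise, $\one$ is the all-ones
vector, and $e_m$ is the $m$th unit vector.

\subsubsection{Valuation function}
Operator $i$ charges a price $\lambda_i\in[0,\lmax]$. If it serves a mass
$x_i$ of users, its \emph{load}, it offers net utility
$V_i(x_i)-\lambda_i$.

\textbf{Assumption 1.} Each $V_i$ is differentiable and strictly
decreasing on an interval $(0,\bar x_i)$, $\bar x_i\le\infty$, and tends
to $-\infty$ at $\bar x_i$. The marginal congestion toll
$\tau_i(x)=-xV_i'(x)$ is nondecreasing.

The last condition says that $V_i$ is concave in $\log x$. The valuation
$\log(W_i/(Nx))$ of \cite{korcak} is the boundary case $\tau_i\equiv1$.
The assumption also holds for a constant minus any differentiable,
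strictly increasing convex latency on $[0,\infty)$, and for a constant
minus the delay $1/(\bar x_i-x)$.

Let $D_i(q)$ be the load at which $V_i$ equals $q$, with $D_i(q)=0$ for
$q\ge V_i(0+)$. This function is continuous, is strictly decreasing where
it is positive, and tends to $0$ as $q\to\infty$.

\subsubsection{Users}
A user has tastes $\xi_0,\xi_1,\ldots,\xi_M$. A service of net utility
$u_m$ in segment $m$ is worth $\xi_m+u_m$ to this user, and staying out is
worth $\xi_0$. An unavailable option has taste $-\infty$. Each user has
some available option, and the finite tastes are integrable.

\textbf{Assumption 2.} For every $u\in\mathbb{R}^M$, almost every user has
a unique largest value among $\xi_0,\xi_1+u_1,\ldots,\xi_M+u_M$.

Identical users who all need service correspond to $M=1$, $\xi_1=0$ and
$\xi_0=-\infty$.

\subsubsection{Neutral Operator}
In segment $m$ the regulator offers a non-congestible service of net
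utility $U_m\in\mathbb{R}$. We call $U=(U_1,\ldots,U_M)$ the \emph{level}.
The mass of users who take this service is $z_m$. For $M=1$ these are the
quantities $U_0$ and $x_0$ of \cite{korcak}, where the cost of regulation
is proportional to their product.

\subsubsection{Revenue and regret}
In each epoch $t=1,2,\ldots$ the level $U(t)$ and the prices $\lambda(t)$
are set, and the users reach the stationary point described in
Section~\ref{sec:users}. Operator $i$ earns $R_i(\lambda;U)=\lambda_ix_i$.
Let $\mathcal{F}$ be the set of nondecreasing $1$-Lipschitz maps from
$[0,\lmax]$ to itself. The \emph{regret} of operator $i$ is
\begin{multline}
\rho_i(T)=\sup_{g\in\mathcal{F}}\sum_{t\le T}
\bigl[R_i(g(\lambda_i(t)),\lambda_{-i}(t);U(t))\\
-R_i(\lambda(t);U(t))\bigr].
\end{multline}
Swap regret takes the supremum over all maps, so it is at least
$\rho_i(T)$. The maps do not depend on $U(t)$, and so an operator need not
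be aware of the regulator. Rounding a price down by at most $h$ costs at
most $h$ per epoch, by Lemma~\ref{lem:users}(c). Hence standard swap-regret
algorithms \cite{blum}, run on a slowly refined price grid, achieve regret
$O(T^\beta)$ with $\beta<1$.

\section{User Strategy and Stationary Points}\label{sec:users}

\subsection{Demand for the Segments}
Let $Q_m(u)$ be the mass of users who choose segment $m$ when the best net
utilities in the segments are $u$. By Assumption~2, $Q$ is continuous. A
user does not leave a segment that has improved at least as much as every
other option. Therefore
\begin{equation}\label{eq:Q1}
u_m-v_m=\max_j(u_j-v_j)\ge0\ \Rightarrow\ Q_m(u)\ge Q_m(v).
\end{equation}
Almost every user whose choice changes between $v$ and $u$ moves to an
option that has improved strictly more than the old one. Summing over the
users gives
\begin{equation}\label{eq:Q2}
(u-v)\cdot(Q(u)-Q(v))\ge0,
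\end{equation}
with equality only if $Q(u)=Q(v)$.

\subsection{Stationary Points}
Given $\lambda$ and $U$, a stationary point is a Wardrop equilibrium
\cite{wardrop}. It consists of $u\ge U$ and loads $x$, $z$ with
\begin{equation}\label{eq:stat}
\begin{gathered}
x_i=D_i(u_m+\lambda_i),\qquad z_m=Q_m(u)-\sum_{i\in\Seg}x_i\ge0,\\
z_m(u_m-U_m)=0 .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:users}
Suppose that all components of $Q$ are positive at some point, as
Assumption~3 will ensure. Then a stationary point exists, and its loads
are unique and continuous in $(\lambda,U)$. There is a stationary point
with least $u$, which we always use. Moreover:
\begin{itemize}
\item[(a)] If $v\ge U$ and $\sum_{i\in\Seg}D_i(v_m+\lambda_i)\le Q_m(v)$
for all $m$, then $u\le v$.
\item[(b)] If operator $i$ alone raises its price to $\lambda'$, its new
load is at least $D_i(u_m+\lambda')$, and no other market operator loses
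users.
\item[(c)] If operator $i$ alone cuts its price to $\lambda'$, its new
load is at least $\min\{D_i(u_m+\lambda'),\,x_i+z_m\}\ge x_i$.
\end{itemize}
\end{lem}
The proof is in Appendix~\ref{app:users}.

\section{Price Competition at a Fixed Level}\label{sec:game}

\subsection{Best Response to the Neutral Operator}
If the utility of its segment were fixed at $s$, operator $i$ would earn
$r_i(\lambda,s)=\lambda D_i(s+\lambda)$. Put $w_i(x)=xV_i(x)$ and
$w_i(0)=0$. Then $r_i(\lambda,s)=w_i(x)-sx$ for $x=D_i(s+\lambda)$. Let
$S_i(s)$ be the load that maximizes $w_i(x)-sx$, and let $\pi_i(s)$ be the
maximum, which is nonincreasing in $s$. The operator is \emph{active} at
$s$ if $S_i(s)>0$. Set $p_i(s)=\tau_i(S_i(s))$ if it is active, and
$p_i(s)=0$ otherwise.

\begin{lem}\label{lem:taker}
Under Assumption~1, $\tau_i$ is continuous and positive, $w_i$ is
continuous and strictly concave, and:
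\begin{itemize}
\item[(a)] $S_i(s)=D_i(s+p_i(s))$. This function is continuous and
nonincreasing, and it is strictly decreasing where positive.
\item[(b)] $p_i$ is continuous and nonincreasing.
\item[(c)] $r_i(\cdot,s)$ is strictly increasing on $[0,p_i(s)]$. It is
maximized at $p_i(s)$, and only there if $i$ is active.
\item[(d)] If $p=p_i(s)>0$, $c\ge0$ and $q-c\ge s+p$, then
$D_i(q-c)\ge(1+c/p)D_i(q)$.
\end{itemize}
\end{lem}
The proof is in Appendix~\ref{app:game}.

\subsection{The Competitive Level}
Write $S^m(s)=\sum_{i\in\Seg}S_i(s)$ for the supply of segment $m$.

\textbf{Assumption 3.} There is a level $U^*$ such that
$S^m(U_m^*)=Q_m(U^*)>0$ for all $m$, and $p_i(U_m^*)\le\lmax$ for all $i$.

We call $U^*$ the \emph{competitive level} and put $x_i^*=S_i(U_m^*)$ and
$\pi_i^*=\pi_i(U_m^*)$. Some operators may be inactive at $U^*$. If $M=1$
and $Q\equiv1$, the level exists whenever the total capacity
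$\sum_i\bar x_i$ exceeds $1$. Assumptions 1--3 are in force from now on.

The competitive allocation is the \emph{optimum}. To see this, take any
assignment of users to market operators or to staying out. Its welfare is
the integral of the assigned tastes plus $\sum_iw_i(x_i)$. Add $U_m^*$ to
the taste of each user assigned to segment $m$, and subtract $U_m^*x_i$
from each $w_i(x_i)$. The total is unchanged, and the competitive
allocation maximizes every term separately.

Call a level $U$ \emph{safe} if $S^m(U_m)\le Q_m(U)$ and $Q_m(U)>0$ for
all $m$.

\begin{lem}\label{lem:safe}
Every safe level satisfies $U\ge U^*$. If also $S^m(U_m)=Q_m(U)$ for all
$m$, then $U=U^*$.
\end{lem}
\begin{proof}
Let $m$ maximize $U_m^*-U_m$. If this difference is positive, then
\eqref{eq:Q1} gives $Q_m(U)\le Q_m(U^*)=S^m(U_m^*)<S^m(U_m)$, so $U$ is not
safe. For the second claim, exchange $U$ and $U^*$.
\end{proof}

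For $M=1$ the safe levels are exactly $[U^*,\infty)$. With logarithmic
valuations and $Q\equiv1$ we get $U^*=\log(\sum_iW_i/N)-1$. For $I$ equal
operators this is the boundary $\alpha=e/I$ of the first regime in
\cite{korcak}.

\subsection{Equilibrium Analysis}
Since $u\ge U$, every price vector satisfies
\begin{equation}\label{eq:cap}
R_i=r_i(\lambda_i,u_m)\le\pi_i(U_m).
\end{equation}
At a safe level, rational operators reach all these bounds at once.

\begin{thm}\label{thm:static}
Fix a safe level $U$. Iterated elimination of strictly dominated prices
leaves only price vectors in which each active operator charges
$p_i(U_m)$. All of them give $u=U$ and $x_i=S_i(U_m)$. In addition:
\begin{itemize}
\item At $U=U^*$ the outcome is the optimum, and $z=0$.
\item The same prices survive if groups of operators have a common owner
who maximizes their total revenue.
\item A distribution of price vectors under which no operator gains from a
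map in $\mathcal{F}$ is concentrated on the surviving vectors. This
includes all mixed and correlated equilibria.
\end{itemize}
\end{thm}

The elimination takes a countable sequence of rounds and then one more. An
upper bound on user utility makes low prices dominated. Removing these
prices improves the bound, and the bounds decrease to $U$.

The other instrument considered in \cite{korcak} is spectrum. At the
competitive level, the operators choose the right amounts by themselves.

\begin{cor}\label{cor:spectrum}
Let operator $i$ choose, simultaneously with its price, spectrum $W_i$
from a compact interval of positive numbers. It pays a continuous strictly
convex cost $C_i(W_i)$ and has valuation $V_i(x_i/W_i)$. Let $W_i(s)$
maximize $W\pi_i(s)-C_i(W)$, and let Assumption~3 hold with
$S^m(s)=\sum_{i\in\Seg}W_i(s)S_i(s)$. At level $U^*$, iterated elimination
leaves only outcomes with $W_i=W_i(U_m^*)$, $x_i=W_iS_i(U_m^*)$ and $z=0$.
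They maximize welfare net of spectrum costs.
\end{cor}
Both results are proved in Appendix~\ref{app:game}.

\section{Regulation of an Unknown Market}\label{sec:reg}

\subsection{Regulation Criterion}
We say that the market \emph{converges to the optimum} if, for every
$\epsilon>0$, the fraction of epochs $t\le T$ in which any of
\[
|U_m(t)-U_m^*|,\ \ |u_m(t)-U_m^*|,\ \ |x_i(t)-x_i^*|,\ \ z_m(t)
\]
exceeds $\epsilon$ tends to zero as $T\to\infty$. Since
$R_i=w_i(x_i)-u_mx_i$, average revenues then tend to $\pi_i^*$. Both rules
below keep the level bounded, so the time average of the cost
$\sum_mU_mz_m$ tends to zero as well. Table~\ref{tab:rules} compares the
rules.

\begin{table}[t]
\caption{Requirements and guarantees of the two rules.}
\label{tab:rules}
\centering
\begin{tabular}{l c c}
\hline\hline
 & Rule 1 & Rule 2\\
\hline
Observes & one bit per segment & prices and loads\\
Prior knowledge & none & $L$ and $B(1)$\\
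Regret needed & $O(T^\beta)$, $\beta<1$ & $o(T)$\\
Outcome & optimum & optimum\\
Resists collusion & no & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Regulating with One Bit}
Let
\[
\eta_t=\frac1{\log(t+2)},\qquad\theta_t=e^{-\sqrt{\log t}} .
\]
Segment $m$ is \emph{idle} in epoch $t$ if $z_m(t)\le\eta_t$, and
\emph{busy} otherwise. Put $b_m(t)=1$ if it is idle and $b_m(t)=0$ if it
is busy.

\textbf{Rule 1.} Start from any level and set
\begin{equation}\label{eq:rule1}
U_m(t+1)=U_m(t)+\frac{b_m(t)-\theta_t}{\sqrt t}.
\end{equation}
Thus the regulator improves its service when almost nobody uses it, and
otherwise lets it decline at a much slower rate.

\begin{thm}\label{thm:bit}
In every market that satisfies Assumptions 1--3, if the regulator follows
Rule~1 and $\rho_i(T)=O(T^\beta)$ for all $i$ and some $\beta<1$, then the
market converges to the optimum.
\end{thm}

The theorem holds for each individual price sequence. The operators may
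use different algorithms, at different speeds, and may correlate their
choices. The rule does not depend on their number, their valuations, the
demand, $\lmax$ or $\beta$.

The proof, in Appendix~\ref{app:bit}, looks at the extreme utilities that
occur often. If the highest of them is above $U^*$, the regulator stays
there only because the segment is sometimes idle. This requires prices
that are too low for every utility that occurs often, and such prices
create regret. On the other side, Rule~1 keeps the neutral operator busy
nearly always, so a small price cut wins users from it without moving the
market. If the lowest frequent utility were below $U^*$, regret would force
prices down until supply there exceeded demand.

\subsection{Regulating Against Collusion}
Rule~1 can be misled by operators who accept regret in order to lower the
level. To prevent this, the regulator can use the fact that congestion,
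unlike a production cost, is revealed by the users. If $z_m>0$ and
$x_i>0$, then $V_i(x_i)=U_m+\lambda_i$, whatever the motive behind the
price.

Take two such observations $(x,q)$ and $(x',q')$ of the graph of $V_i$,
with $x<x'$, and put $\sigma=(q-q')/\log(x'/x)>0$. We show in
Appendix~\ref{app:safe} that, for all $s$,
\begin{equation}\label{eq:cert}
S_i(s)\le x'\exp\left(\frac{(q'-\sigma-s)_+}{\sigma}\right).
\end{equation}
Beyond $x'$, the right side is the supply of the valuation that is affine
in $\log x$ and passes through both points. In this sense the logarithmic
model of \cite{korcak} is the extreme case of our class.

Suppose that the regulator knows two things:
\begin{itemize}
\item a constant $L$ such that $Q_m(u)-Q_m(u-de_m)\le Ld$ for all $u$, $m$
and $d\ge0$;
\item a safe level $B(1)$ at which every operator is active.
\end{itemize}
In the logarithmic model with $Q\equiv1$, one can take $L=0$ and any upper
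bound on $U^*$.

\textbf{Rule 2.} In epoch $t$:
\begin{enumerate}
\item After the prices are posted, draw $\omega_t$ uniformly from $[0,1]$,
independently of everything so far, and offer
$U(t)=B(t)+(\omega_t/t)\one$.
\item In each segment with $z_m(t)>0$, record the point
$(x_i(t),U_m(t)+\lambda_i(t))$ for each operator with $x_i(t)>0$. Let
$\hat S_i(s)$ be the smallest bound \eqref{eq:cert} over the pairs recorded
so far, or $\infty$ if there is no pair.
\item In each such segment, let $y_m=z_m(t)+\sum_{i\in\Seg}x_i(t)$. Let
$B_m(t+1)$ be the smallest $s\le B_m(t)$ with
\begin{equation}\label{eq:rule2}
\sum_{i\in\Seg}\hat S_i(s)\le y_m-L\,(U_m(t)-s).
\end{equation}
If there is no such $s$, or if $z_m(t)=0$, keep $B_m$ unchanged.
\end{enumerate}

\begin{thm}\label{thm:safe}
Let Assumptions 1--3 hold, and let the regulator follow Rule~2 with $L$
and $B(1)$ as above.
\begin{itemize}
\item[(a)] Whatever the operators do, $U(t)\ge U^*$ in every epoch. So
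every user always gets at least the competitive utility, and
$R_i\le\pi_i^*$ for every operator.
\item[(b)] With probability one, if $\rho_i(T)=o(T)$ for all $i$, then the
market converges to the optimum.
\end{itemize}
\end{thm}
The proof is in Appendix~\ref{app:safe}. Now let the operators be
far-sighted, with the lower limit of average revenue as their payoff.

\begin{cor}\label{cor:cartel}
In the setting of Theorem~\ref{thm:safe}, any profile of algorithms with
regret $o(T)$ almost surely is a Nash equilibrium of the repeated game. No
coalition can raise its total payoff by a joint deviation. Moreover, any
play that gives the operators their largest possible total payoff
converges to the optimum.
\end{cor}
\begin{proof}
The algorithms earn $\pi_i^*$ by (b), and nothing earns more by (a). For
the last claim, write
\[
\pi_i^*-R_i=[\pi_i^*-w_i(x_i)+U_m^*x_i]+(u_m-U_m^*)x_i .
\]
Both terms are nonnegative. If the total payoff is $\sum_i\pi_i^*$, their
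averages vanish, so they tend to zero along a set of epochs of density
one. Along this set $x_i\to x_i^*>0$ by strict concavity, and hence
$u\to U^*$. Then $U\to U^*$ and $z\to0$ follow from $U^*\le U\le u$ and
\eqref{eq:stat}.
\end{proof}

\subsection{Limits of the Two Rules}
External regret compares an operator's revenue with that of constant
prices only.

\begin{prop}\label{prop:limits}
Already for two equal operators with logarithmic valuations and
$Q\equiv1$:
\begin{itemize}
\item[(a)] There is a price sequence with bounded external regret that
does not converge to the optimum, either at the fixed level $U^*$ or under
Rule~1.
\item[(b)] No rule that observes loads but not prices has both properties
of Theorem~\ref{thm:safe} in all such markets.
\end{itemize}
\end{prop}
The examples are in Appendix~\ref{app:limits}.

\section{Conclusions}\label{sec:concl}
For substitutable services with valuations concave in the logarithm of the
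load, a neutral operator can remove the whole welfare loss of price
competition while serving almost nobody. One bit per segment and epoch is
enough when the operators have polynomially sublinear swap regret. With
exact prices and loads and two prior bounds, collusion becomes harmless as
well. The convergence results are asymptotic, and we prove no fast rate.
The neutral operator must be able to absorb a large load in early epochs
and after deviations. Complementary services, users with different
sensitivities to congestion, and noisy measurements remain open.

\appendices

\section{Analysis of the Stationary Points}\label{app:users}

\begin{proof}[Proof of Lemma~\ref{lem:users}]
Let $H$ be the set of vectors $v$ that satisfy the hypothesis of (a). It
is closed and bounded below. If $Q(v^0)$ is positive, then $H$ contains
$v^0+a\one$ for large $a$, by \eqref{eq:Q1}. It is closed under
componentwise minima, because lowering the other coordinates does not
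decrease $Q_m$. Hence the element $u$ of $H$ with the smallest coordinate
sum is its least element.

Suppose that $u_m>U_m$ and the $m$th inequality is strict. Lowering $u_m$
slightly would preserve this inequality by continuity, and the others by
\eqref{eq:Q1}. This is impossible, so $u$ satisfies \eqref{eq:stat}. Every
stationary point lies in $H$, which proves (a). Raising a price enlarges
$H$ and so lowers $u$, which proves (b).

Next take two stationary points at the same level, for prices $\lambda$
and $\lambda'$. The last condition in \eqref{eq:stat} gives
$(u_m-u_m')(z_m-z_m')\le0$. With \eqref{eq:Q2}, this yields
\begin{multline}\label{eq:mono}
\sum_i(u_m-u_m')(x_i-x_i')\\ \ge(u-u')\cdot(Q(u)-Q(u'))\ge0 .
\end{multline}
Each term on the left with $\lambda_i=\lambda_i'$ is nonpositive. If
$\lambda=\lambda'$, all terms vanish. Then $x=x'$ and $Q(u)=Q(u')$, so
$z=z'$. The loads are continuous because they are unique, $u$ is locally
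bounded by (a), and \eqref{eq:stat} is preserved under limits.

For (c), let only operator $i$ cut its price. Its term in \eqref{eq:mono}
is then nonnegative. If $x_i'<x_i$, this forces $u_m'\le u_m$, and so
$x_i'=D_i(u_m'+\lambda_i')\ge x_i$, a contradiction. Thus a load is
nonincreasing in its own price. As the price falls, the old vector $u$
remains stationary until the load reaches $x_i+z_m$. These two facts
give (c).
\end{proof}

\section{Analysis of the Game at a Fixed Level}\label{app:game}

\subsection{Properties of the Best Response}
\begin{proof}[Proof of Lemma~\ref{lem:taker}]
The function $-\tau_i$ is the derivative of $V_i$ with respect to
$\log x$. It is monotone and therefore continuous. If $\tau_i$ vanished at
a point, $V_i$ would be constant to the left of it, so $\tau_i>0$. Since
$\tau_i$ is bounded near $0$, we have $V_i(x)=O(\log(1/x))$, and $w_i$ is
continuous at $0$.

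The derivative $w_i'=V_i-\tau_i$ is continuous and strictly decreasing. It
runs from $w_i'(0+)=\lim_{x\to0}w_i(x)/x=V_i(0+)$ to $-\infty$. So
$S_i(s)=0$ for $s\ge V_i(0+)$, and otherwise $S_i(s)$ solves
$V_i(x)-\tau_i(x)=s$. This proves (a).

The function $p_i$ is nonincreasing because $\tau_i$ is nondecreasing. The
function $s+p_i(s)$ equals $V_i(S_i(s))$ for $s<V_i(0+)$ and $s$
otherwise, so it is nondecreasing. Hence $p_i$ is $1$-Lipschitz, which
proves (b). As $\lambda$ rises from $0$ to $p_i(s)$, the load
$D_i(s+\lambda)$ falls strictly to $S_i(s)$. Strict concavity of $w_i$ now
gives (c).

For (d), we may assume $x=D_i(q)>0$. Put $x'=D_i(q-c)\le S_i(s)$. Then
\[
c=\int_x^{x'}\tau_i(y)\frac{dy}{y}\le p\log\frac{x'}{x},
\]
so $x'\ge e^{c/p}x\ge(1+c/p)x$.
\end{proof}

We will use the following consequence of Lemmas \ref{lem:users}(b) and
\ref{lem:taker}(b,c). If $u_m\le s$ and $\lambda_i<p_i(s)\le\lmax$, then
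raising the price to $p_i(s)$ gains at least
\begin{equation}\label{eq:raise}
r_i(p_i(s),u_m)-r_i(\lambda_i,u_m)>0 .
\end{equation}

\subsection{Iterated Elimination}
\begin{proof}[Proof of Theorem~\ref{thm:static}]
For $a\ge0$ put $f_i(a)=p_i(U_m+a)$. These prices are admissible because
$U\ge U^*$. By \eqref{eq:Q1}, $Q_m(U+a\one)\ge Q_m(U)$.

Choose $a_1\ge0$ with $\sum_{i\in\Seg}D_i(U_m+a_1)\le Q_m(U)$ for all $m$.
Lemma~\ref{lem:users}(a) gives $u\le U+a_1\one$ for all prices. Suppose
that $u\le U+a_k\one$ for all remaining price vectors. By
\eqref{eq:raise}, each price below $f_i(a_k)$ is strictly dominated by
$f_i(a_k)$, and we remove it. Let $a_{k+1}$ be the smallest $a\ge0$ with
\begin{equation}\label{eq:round}
\sum_{i\in\Seg}D_i\bigl(U_m+a+f_i(a_k)\bigr)\le Q_m(U)\quad\text{for all }m .
\end{equation}
Then $u\le U+a_{k+1}\one$ for the remaining vectors, again by
Lemma~\ref{lem:users}(a).

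At $a=a_k$ the left side of \eqref{eq:round} is $S^m(U_m+a_k)\le Q_m(U)$.
So the sequence $a_k$ is nonincreasing and has a limit $a_\infty$. If
$a_\infty>0$, then $S^m(U_m+a_\infty)<Q_m(U)$ for all $m$, by safety and
Lemma~\ref{lem:taker}(a). By continuity, some $a<a_\infty$ would satisfy
\eqref{eq:round} for large $k$. This is impossible, so $a_\infty=0$.

All surviving prices therefore satisfy $\lambda_i\ge p_i(U_m)$, and they
give $u=U$. Each revenue is now $r_i(\lambda_i,U_m)$, independently of the
other prices. One more round leaves only $p_i(U_m)$ to an active operator.
An inactive operator has no users at any price. This proves the main
statement, and the first item follows from the definition of $U^*$.

Raising one price does not reduce the revenue of any other operator, by
Lemma~\ref{lem:users}(b). So every round is valid for a common owner. For
the last item, apply the maps $\lambda\mapsto\max\{\lambda,f_i(a_k)\}$ in
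turn, and finally the constant map $p_i(U_m)$. They lie in $\mathcal{F}$,
and they show by induction that each removed set has probability zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
Put $W_i^*=W_i(U_m^*)$. The load is $W_iD_i(u_m+\lambda_i)$ and the payoff
is $W_ir_i(\lambda_i,u_m)-C_i(W_i)$. Reducing $W_i$ enlarges the set $H$
of Appendix~\ref{app:users}, and so lowers $u$. For $W_i>W_i^*$,
\begin{align*}
(W_i-W_i^*)\,r_i(\lambda_i,u_m)&\le(W_i-W_i^*)\,\pi_i(U_m^*)\\
&<C_i(W_i)-C_i(W_i^*).
\end{align*}
So $(W_i,\lambda_i)$ is strictly dominated by $(W_i^*,\lambda_i)$. After
these strategies are removed, the previous proof applies with $W_i^*D_i$
in place of $D_i$ in the bounds. It yields $u=U^*$, and each operator then
maximizes $W_ir_i(\lambda_i,U_m^*)-C_i(W_i)$ on its own. Optimality follows
by the term-by-term argument of Section~\ref{sec:game}, with operator terms
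$W_iw_i(x_i/W_i)-U_m^*x_i-C_i(W_i)$.
\end{proof}

\section{Analysis of the One-Bit Rule}\label{app:bit}

Subtract $U_m^*$ from the valuations and levels of segment $m$, and add it
to the tastes $\xi_m$. Prices, loads and the rule are unchanged, so we may
assume $U^*=0$. Then $S^m(a)<Q_m(0)<S^m(-a)$ for $a>0$. For $a,d\ge0$,
property \eqref{eq:Q1} gives
\begin{align}
u\le a\one,\ u_m\ge a-d\ &\Rightarrow\ Q_m(u)\ge Q_m(-de_m),\label{eq:top}\\
u\ge-a\one,\ u_m\le d-a\ &\Rightarrow\ Q_m(u)\le Q_m(de_m).\label{eq:bot}
\end{align}

Call a set of epochs \emph{thin} if it has $O(T^\gamma)$ elements up to
$T$ for some $\gamma<1$. Call it \emph{rare} if it has $O(T/\log^kT)$
elements up to $T$ for every $k$. Thin sets are rare, and both classes are
closed under finite unions. Constants may depend on the market, on $U(1)$,
on the regret bound and on the numbers $a,\delta$ below, but not on $T$.

\subsection{Properties That Hold for All Prices}

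\begin{lem}\label{lem:bounded}
The sequences $U(t)$ and $u(t)$ are bounded.
\end{lem}
\begin{proof}
Choose $d\in(0,1)$ such that $Q_m(-de_m)\ge\frac23Q_m(0)$ and
$Q_m(de_m)<S^m(-1)$ for all $m$. Choose $A\ge1$ such that
$\sum_{i\in\Seg}D_i(A-1)\le\frac13Q_m(0)$ for all $m$. Let $t$ be so large
that $t^{-1/2}<d$ and $\eta_t<\frac13\min_mQ_m(0)$.

Suppose that $a=\max_jU_j(t)\ge A$. Lemma~\ref{lem:users}(a) gives
$u\le a\one$. A segment with $U_m\ge a-d$ has $z_m\ge\frac13Q_m(0)$ by
\eqref{eq:top}, so its level falls. The other levels stay below $a$. Hence
the maximum does not increase.

Suppose that $-a=\min_jU_j(t)\le-\lmax-2$, and let $U_m\le d-a$. If
$z_m>0$, then $u_m=U_m$ and $u_m+\lambda_i\le-1$. By \eqref{eq:bot},
\[
\sum_{i\in\Seg}x_i\ge S^m(-1)>Q_m(de_m)\ge Q_m(u),
\]
which contradicts \eqref{eq:stat}. So the segment is idle and its level
does not fall. The other levels stay above $-a$. Hence the minimum does
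not decrease.

Steps have length at most $1$, so $U(t)$ is bounded. Finally,
$U\le u\le\max\{A,\max_jU_j\}\one$ by Lemma~\ref{lem:users}(a).
\end{proof}

\begin{lem}\label{lem:count}
The epochs in which some segment is idle are rare. Also, for each $m$ and
each $c\in\mathbb{R}$,
\begin{multline}\label{eq:count}
\theta_T\sum_{t\le T}(U_m(t)-c)_+\\
\le\sum_{t\le T}b_m(t)(U_m(t)-c)_++O(\sqrt T).
\end{multline}
\end{lem}
\begin{proof}
For a bounded sequence $F_t$, summation by parts gives
$\sum_{t\le T}\sqrt t\,(F_{t+1}-F_t)=O(\sqrt T)$. With $F_t=U_m(t)$ we get
\[
\sum_{t\le T}b_m(t)=\sum_{t\le T}\theta_t+O(\sqrt T).
\]
The sum on the right is at most $\sqrt T+Te^{-\sqrt{(\log T)/2}}$, which
proves the first claim. With $F_t=\frac12(U_m(t)-c)_+^2$ we have
\[
\sqrt t\,(F_{t+1}-F_t)\le(U_m(t)-c)_+(b_m(t)-\theta_t)+\frac1{2\sqrt t}.
\]
Summing, and using $\theta_t\ge\theta_T$, gives \eqref{eq:count}.
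\end{proof}

\subsection{Utilities Above the Competitive Level}
From here on, $\rho_i(T)=O(T^\beta)$ for all $i$, with $\beta<1$.

\begin{lem}\label{lem:floor}
Let $a,\delta>0$, and suppose that the epochs with $\max_ju_j>a$ are thin.
Then, for each $i$, the epochs with $\lambda_i\le p_i(a)-\delta$ are thin.
\end{lem}
\begin{proof}
Put $f=p_i(a)\le\lmax$. We may assume $f\ge\delta$. Let $-K\le0$ be a
lower bound on all $u_m(t)$, and put
\[
\kappa=\min_{-K\le s\le a}\bigl[r_i(f,s)-r_i(f-\delta,s)\bigr].
\]
By Lemma~\ref{lem:taker}(b,c) and continuity, $\kappa>0$. Apply the map
$\lambda\mapsto\max\{\lambda,f\}$. By \eqref{eq:raise}, its gain is
nonnegative whenever $u_m\le a$, and it is at least $\kappa$ if also
$\lambda_i\le f-\delta$. In each of the $n$ epochs up to $T$ with $u_m>a$,
it loses at most $\lmax$. So at most $n+(\rho_i(T)+\lmax n)/\kappa$ epochs
up to $T$ have $\lambda_i\le f-\delta$.
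\end{proof}

\begin{lem}\label{lem:upper}
For every $a>0$, the epochs with $\max_ju_j>a$ are thin.
\end{lem}
\begin{proof}
Let $a$ be the infimum of the positive numbers for which the claim holds.
It is finite by Lemma~\ref{lem:bounded}, and the claim holds for all
larger numbers. Suppose that $a>0$. Since $S^m(a)<Q_m(0)$, continuity
gives $\delta\in(0,a)$ such that, for all $m$,
\begin{equation}\label{eq:dup}
\sum_{i\in\Seg}D_i\bigl(a-2\delta+p_i(a+\delta)\bigr)+\delta
<Q_m(-2\delta e_m).
\end{equation}
By Lemma~\ref{lem:floor}, there is a thin set $E$ outside which
$u\le(a+\delta)\one$, $\eta_t<\delta$, and $\lambda_i>p_i(a+\delta)-\delta$
for all $i$.

Take an epoch outside $E$ and a segment with $u_m\ge a-\delta$. By
\eqref{eq:top} and \eqref{eq:dup}, $z_m>\delta$. So the segment is busy
and $u_m=U_m$.

Now apply \eqref{eq:count} with $c=a-\delta$. Since $u_m\ge U_m$, only
epochs of $E$ contribute to the sum on the right. The levels are bounded,
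so the right side is $O(T^\gamma)$ for some $\gamma<1$. Since
$1/\theta_T=T^{o(1)}$, the epochs with $U_m>a-\delta/2$ are thin. Outside
$E$, the inequality $u_m>a-\delta/2$ implies $u_m=U_m$. So the epochs with
$u_m>a-\delta/2$ are thin for every $m$, which contradicts the choice
of~$a$.
\end{proof}

\subsection{Utilities Below the Competitive Level}

\begin{lem}\label{lem:ceiling}
Let $a,\delta>0$, and suppose that the epochs with $\min_jU_j<-a$ are
rare. Then, outside a rare set, every operator has
\begin{equation}\label{eq:supply}
x_i\ge D_i\bigl(U_m+p_i(-a)+2\delta\bigr)-\delta .
\end{equation}
\end{lem}
\begin{proof}
Fix $i$, and put $p=p_i(-a)$ and $f=p+2\delta$. Call an epoch
\emph{regular} if $U_m\ge-a$ and segment $m$ is busy. The other epochs are
rare, by Lemma~\ref{lem:count}. In a regular epoch $u_m=U_m$, so
\eqref{eq:supply} can fail only if $\lambda_i>f$ and $D_i(U_m+f)>\delta$.
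This is impossible if $f\ge\lmax$. It is also impossible if $p=0$, since
then $D_i(-a)=0$. So assume $p>0$ and $f<\lmax$.

Fix $T$, and put $\eta=\eta_T<1$ and $c=\eta\min\{p,\delta\}$. Let $n$ be
the number of irregular epochs up to $T$. Let $E$ be the set of regular
epochs up to $T$ with $\lambda_i>f$. Every regular epoch up to $T$ has
$z_m>\eta$. We use two deviations. A small cut shows that the operator has
few users on $E$, and a large cut then bounds the number of failures.

The small cut is the map $\lambda\mapsto\lambda-c'$, where
$c'=\min\{c,(\lambda-p-\delta)_+\}$. It lies in $\mathcal{F}$. Take a
regular epoch with $c'>0$. The new price is at least $p+\delta$, and
$x_ic'/p\le\eta<z_m$. By Lemmas \ref{lem:users}(c) and \ref{lem:taker}(d),
the new load is at least $x_i(1+c'/p)$. The gain is therefore at least
\[
x_ic'\left(\frac{\lambda_i-c'}{p}-1\right)\ge\frac{x_ic'\delta}{p}.
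\]
On $E$ we have $c'=c$. In an irregular epoch the loss is at most $c$,
because the load does not fall and is at most $1$. Hence
\begin{equation}\label{eq:small}
\sum_{t\in E}x_i(t)\le\frac p\delta\left(n+\frac{\rho_i(T)}c\right).
\end{equation}

The large cut is the map $\lambda\mapsto\min\{\lambda,f\}$. On $E$ it
gains at least $f\min\{D_i(U_m+f),\eta\}-\lmax x_i$, by
Lemma~\ref{lem:users}(c). It changes nothing in the other regular epochs,
and it loses at most $\lmax$ in an irregular one. If \eqref{eq:supply}
fails in $n'$ regular epochs up to $T$, then
\[
f\min\{\delta,\eta\}\,n'\le\rho_i(T)+\lmax n+\lmax\sum_{t\in E}x_i(t).
\]
With \eqref{eq:small}, this gives $n'=O((n+\rho_i(T))\log^2T)$. So the
failures are rare.
\end{proof}

\begin{lem}\label{lem:lower}
For every $a>0$, the epochs with $\min_jU_j<-a$ are rare.
\end{lem}
\begin{proof}
Let $a$ be the infimum of the positive numbers for which the claim holds.
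It is finite by Lemma~\ref{lem:bounded}. Suppose that $a>0$. Since
$S^m(-a)>Q_m(0)$, there is $\delta\in(0,a)$ such that, for all $m$,
\begin{equation}\label{eq:dlow}
\sum_{i\in\Seg}\bigl[D_i\bigl(3\delta-a+p_i(-a-\delta)\bigr)-\delta\bigr]
>Q_m(2\delta e_m).
\end{equation}
Outside a rare set, all segments are busy, $u=U\ge-(a+\delta)\one$, and
\eqref{eq:supply} holds with $a+\delta$ in place of $a$. Suppose that
$U_m\le\delta-a$ in such an epoch. Then \eqref{eq:dlow} and \eqref{eq:bot}
give $\sum_{i\in\Seg}x_i>Q_m(2\delta e_m)\ge Q_m(u)$, which contradicts
\eqref{eq:stat}. So the claim holds for $a-\delta$, contrary to the choice
of $a$.
\end{proof}

\subsection{Convergence}
\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Fix $\delta>0$. By Lemmas \ref{lem:upper} and \ref{lem:lower},
$-\delta\one\le U\le u\le\delta\one$ outside a rare set. Apply Lemmas
\ref{lem:floor} and \ref{lem:ceiling} with $a=\delta$. Outside a larger
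rare set,
\[
D_i\bigl(p_i(-\delta)+3\delta\bigr)-\delta\le x_i\le
D_i\bigl(p_i(\delta)-2\delta\bigr).
\]
Both bounds tend to $D_i(p_i(0))=x_i^*$ as $\delta\to0$. By continuity of
$Q$, the load $z_m=Q_m(u)-\sum_{i\in\Seg}x_i$ is then arbitrarily small as
well. Rare sets have density zero, which completes the proof.
\end{proof}

\section{Analysis of the Collusion-Resistant Rule}\label{app:safe}

We first prove \eqref{eq:cert}. The number $\sigma$ is a weighted average
of $\tau_i$ over $[x,x']$, so $\tau_i\ge\sigma$ to the right of $x'$. If
$y=S_i(s)>x'$, then
\[
s=V_i(y)-\tau_i(y)\le q'-\sigma\log(y/x')-\sigma ,
\]
which gives the bound. When $\hat S_i$ is finite, it is continuous and
tends to $\infty$ as $s\to-\infty$. So step~3 of Rule~2 is well defined.

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
(a) We show by induction that $B(t)$ is safe. Note that
$B(t+1)\le B(t)\le U(t)\le u(t)$. If $B_m$ is unchanged, then by
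\eqref{eq:Q1},
\[
S^m(B_m(t+1))\le Q_m(B(t))\le Q_m(B(t+1)).
\]
If $B_m$ is lowered to $s$, then $u_m(t)=U_m(t)$ and $y_m=Q_m(u(t))$.
Using \eqref{eq:cert}, \eqref{eq:rule2}, the definition of $L$ and
\eqref{eq:Q1}, we get
\begin{align*}
S^m(s)&\le Q_m(u(t))-L\,(u_m(t)-s)\\
&\le Q_m(s,u_{-m}(t))\le Q_m(B(t+1)).
\end{align*}
In both cases $S^m(B_m(t+1))\ge S^m(B_m(1))>0$, so the demand is positive.
Thus $B(t+1)$ is safe. Lemma~\ref{lem:safe} gives $U(t)\ge B(t)\ge U^*$,
and \eqref{eq:cap} gives $R_i\le\pi_i^*$.

(b) The sequence $B(t)$ decreases to a limit $B\ge U^*$, and $U(t)\to B$.
The level $B$ is safe, and all operators are active at it. Put
$p_i=p_i(B_m)>0$.

Take any weak limit point of the empirical distributions of $\lambda(t)$.
Revenues are continuous in $(\lambda,U)$ and the regrets are $o(T)$. So at
level $B$, under this distribution, no operator gains from a map in
$\mathcal{F}$. By Theorem~\ref{thm:static}, the distribution is the point
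mass at $(p_i)_i$. Hence $\lambda_i(t)\to p_i$ along a set $J$ of epochs
of density one. By continuity of the loads, along $J$ we have
\[
x_i(t)\to S_i(B_m),\qquad z_m(t)\to Q_m(B)-S^m(B_m).
\]
Also $u_m(t)=V_i(x_i(t))-\lambda_i(t)\to B_m$ along $J$. It remains to
show that $B=U^*$.

If not, Lemma~\ref{lem:safe} gives a segment with $S^m(B_m)<Q_m(B)$. In
all late epochs of $J$, a point is then recorded for each of its
operators. Given the past and the current prices, $U_m(t)+\lambda_i(t)$
has a continuous distribution. So, almost surely, these numbers are
distinct for distinct $t$, and so are the recorded loads of operator $i$.

The recorded points along $J$ converge to $(S_i(B_m),B_m+p_i)$. The slopes
$\sigma$ of pairs of late points converge to $\tau_i(S_i(B_m))=p_i$.
Therefore, for each $s<B_m$,
\[
\limsup_{t\to\infty}\hat S_i(s)\le S_i(B_m)\,e^{(B_m-s)/p_i}.
\]
Along $J$, the right side of \eqref{eq:rule2} tends to $Q_m(B)-L(B_m-s)$.
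Since $S^m(B_m)<Q_m(B)$, some fixed $s<B_m$ close to $B_m$ satisfies
\eqref{eq:rule2} in a late epoch $t\in J$. Then $B_m(t+1)\le s<B_m$, a
contradiction.
\end{proof}

\section{Examples for the Limits}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let both operators have $V(x)=1-\log(2x)$, and let $\lmax=2$. Then
$U^*=0$, $x_i^*=1/2$ and $p_i\equiv1$.

(a) Describe a price by $y=e^{1-\lambda}/2$, and put $h(y)=y(1-\log(2y))$.
At level $0$, the choice $y$ earns $h(y)/\max\{1,y+y'\}$ against $y'$. Let
the operators alternate between $(0.45,0.55)$ and $(0.55,0.45)$. Each
earns on average $\frac12(h(0.45)+h(0.55))$. This exceeds $h(0.45)$,
because $h(0.45)<0.4975<h(0.55)$. A constant choice $y$ earns on average
\[
h(y)\cdot\frac12\left[\frac1{\max\{1,y+0.45\}}
+\frac1{\max\{1,y+0.55\}}\right].
\]
This expression increases up to $y=0.45$. On $(0.45,0.5)$, the logarithmic
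derivative of the first factor is below $0.22$, and that of the second is
below $-0.46$. For $y\ge0.5$ both factors decrease. So the best constant
price earns $h(0.45)$, which is strictly less than the alternation earns.

Under Rule~1 the same prices give $z=(1-e^{-U})_+$. For any $c>0$ and
large $t$, the level rises when $U\le0$ and falls when $U>c$. The steps
tend to zero, and the sums of $\theta_t/\sqrt t$ and of
$(1-\theta_t)/\sqrt t$ diverge. Hence $U(t)\to0$. By uniform continuity of
the revenues, the alternation still beats every constant price for all
large $T$. In both cases the loads approach $0.45$ and $0.55$ in turn, and
not $1/2$.

(b) Compare this market with the one whose valuations are $V+1$, for which
$U^*=1$. The prior data $L=0$ and $B(1)=1$ are valid for both. Suppose
that a rule has both properties. In the first market it keeps $U(t)\ge0$,
so the constant prices $1$ attain the bound \eqref{eq:cap} and have no
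regret. Hence the level almost surely falls below $1$ at some time. In the
second market, the constant prices $2$ produce the same loads at every
level. The rule cannot tell the two cases apart, so its level again falls
below $1$. This violates Theorem~\ref{thm:safe}(a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{korcak} O.~Korcak, G.~Iosifidis, T.~Alpcan, and I.~Koutsopoulos,
``Competition and regulation in a wireless operators market: An
evolutionary game perspective,'' arXiv:1112.2437, 2011.

\bibitem{acemoglu} D.~Acemoglu and A.~Ozdaglar, ``Competition and
efficiency in congested markets,'' \emph{Math. Oper. Res.}, vol.~32,
no.~1, 2007.

\bibitem{schedel} T.~Harks and A.~Schedel, ``Capacity and price
competition in markets with congestion effects,'' arXiv:1905.05683, 2019.

\bibitem{harks} T.~Harks, M.~Schr\"oder, and D.~Vermeulen, ``Toll caps in
privatized road networks,'' \emph{European J. Oper. Res.}, vol.~276, 2019.

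\bibitem{correa} J.~Correa, C.~Guzm\'an, T.~Lianeas, E.~Nikolova, and
M.~Schr\"oder, ``Network pricing: How to induce optimal flows under
strategic link operators,'' \emph{Oper. Res.}, vol.~70, no.~1, 2022.

\bibitem{knight} F.~H. Knight, ``Some fallacies in the interpretation of
social cost,'' \emph{Quart. J. Econ.}, vol.~38, no.~4, 1924.

\bibitem{harris} R.~G. Harris and E.~G. Wiens, ``Government enterprise: An
instrument for the internal regulation of industry,'' \emph{Canadian J.
Econ.}, vol.~13, no.~1, 1980.

\bibitem{ma} R.~T.~B. Ma and V.~Misra, ``The public option: A
non-regulatory alternative to network neutrality,'' arXiv:1106.3242, 2011.

\bibitem{milgrom} P.~Milgrom and J.~Roberts, ``Rationalizability,
learning, and equilibrium in games with strategic complementarities,''
\emph{Econometrica}, vol.~58, no.~6, 1990.

\bibitem{arrow} K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the
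stability of the competitive equilibrium, II,'' \emph{Econometrica},
vol.~27, no.~1, 1959.

\bibitem{baron} D.~P. Baron and R.~B. Myerson, ``Regulating a monopolist
with unknown costs,'' \emph{Econometrica}, vol.~50, no.~4, 1982.

\bibitem{vogelsang} I.~Vogelsang and J.~Finsinger, ``A regulatory
adjustment process for optimal pricing by multiproduct monopoly firms,''
\emph{Bell J. Econ.}, vol.~10, no.~1, 1979.

\bibitem{sappington} D.~Sappington, ``Strategic firm behavior under a
dynamic regulatory adjustment process,'' \emph{Bell J. Econ.}, vol.~11,
no.~1, 1980.

\bibitem{bhaskar} U.~Bhaskar, K.~Ligett, L.~J. Schulman, and C.~Swamy,
``Achieving target equilibria in network routing games without knowing the
latency functions,'' in \emph{Proc. IEEE FOCS}, 2014.

\bibitem{zhang} B.~H. Zhang \emph{et al.}, ``Steering no-regret learners
to a desired equilibrium,'' arXiv:2306.05221, 2023.

\bibitem{hartline} J.~D. Hartline, S.~Long, and C.~Zhang, ``Regulation of
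algorithmic collusion,'' arXiv:2401.15794, 2024.

\bibitem{threats} E.~R. Arunachaleswaran, N.~Collina, S.~Kannan, A.~Roth,
and J.~Ziani, ``Algorithmic collusion without threats,'' arXiv:2409.03956,
2024.

\bibitem{robbins} H.~Robbins and S.~Monro, ``A stochastic approximation
method,'' \emph{Ann. Math. Statist.}, vol.~22, no.~3, 1951.

\bibitem{blum} A.~Blum and Y.~Mansour, ``From external to internal
regret,'' \emph{J. Mach. Learn. Res.}, vol.~8, 2007.

\bibitem{wardrop} J.~G. Wardrop, ``Some theoretical aspects of road
traffic research,'' \emph{Proc. Inst. Civil Engineers}, Part~II, vol.~1,
1952.

\end{thebibliography}
\end{document}
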